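# Byzantine-Resilient Partial-Model Learning Without Regional Majorities

Claude

*Autonomous unpublished manuscript*

**Abstract**—When clients train only parts of a model, region-wise robust aggregation needs a benign majority in every region, and hence $2f+1$ clients per region against $f$ faults. We show that a majority on average suffices if regions are weighted by their gradient norms, and we prove a converse. Suppose that each of $N>2f$ clients reports the exact gradient of one region, that each region has $\Gamma$ clients, and that every gradient is spread over at least $P$ regions in the $\ell_1/\ell_2$ sense. For gradient-only protocols whose coverage never exceeds $\Gamma$, three phases appear as the integer $f/\Gamma$ grows. If $\Gamma P>4f(1-f/N)$, normalized voting converges at rate $K^{-1/2}$ in $K$ rounds, even when $\Gamma=1$. If $\Gamma P\le 2f$, learning is impossible. Strictly between the thresholds, learning is possible but needs exponentially many queries, even for convex objectives. For arbitrary smooth objectives, random masks give an $\ell_1$-stationarity guarantee in which the cost of missing majorities vanishes as the number of regions per client grows. We also treat noisy, heterogeneous updates, over-parameterized models and pruned two-layer networks.

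**Index Terms**—Byzantine resilience, partial-model training, regional coverage, oracle complexity, phase transition.

## I. INTRODUCTION

Partial-model training lets small devices share the work of training a large model [7], [26], [29]. Each device updates a few regions of the model, so adding devices should reduce the load on each.

Byzantine faults appear to remove this benefit. Yuan et al. [27] observed that a benign majority of all clients need not be a majority in each region. Their algorithm BRCL is therefore analyzed under the condition that every region has at least $2f+1$ clients. The average client must then hold more than a $2f/N$ fraction of the model. With 30% faulty clients this exceeds 60%, however many clients join. The pruning schedule used in [27] itself has mean coverage $5.5$, below the $7$ required for its experiments with $f=3$.

The usual argument for this condition places the whole gradient in one region, which the adversary then captures. Gradients of large networks, however, are often dense [2]. This leads to the question: *when some regions have no benign majority, what decides whether the model can still be trained?*

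Let region $i$ have clients $\mathcal N^i$, of which $f^i$ are Byzantine. The relevant condition turns out to be

$$\sum_i \|\nabla F(x)^i\|\,\bigl(|\mathcal N^i|-2f^i\bigr)>0. \tag{1}$$

Regional majorities make every nonzero term positive, whereas only the sum matters. Our contributions are the following.

- **A criterion and its converse.** Condition (1), with a uniform margin, makes normalized voting converge (Theorem VI.1). Conversely, take a gradient profile with no dominant entry for which $f/\Gamma$ regions carry half the mass. Arbitrarily near this profile there are convex objectives on which gradient-only protocols of coverage at most $\Gamma$ need $e^{\Omega(f/\Gamma)}$ queries (Theorem VI.2). No hardness conjecture is used.
- **Three phases.** With exact gradients and one region per client, possibility begins at $\Gamma P=2f$. For large $f/\Gamma$, efficiency begins at $\Gamma P=4f(1-f/N)$ (Theorem VI.3).
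- **Arbitrary smooth objectives.** With $q$ random regions per client and $f/N$ bounded away from $1/2$, missing majorities add only $O(\sqrt{f/(Nq)})$ to the normalized $\ell_1$ gradient norm (Theorem VI.1). For unbiased updates with regional variance bounds, large $q$ and $f\le N/16$, we also obtain a speedup linear in $\Gamma$ and the optimal noise floor (Theorem VI.4).

## II. RELATED WORK

### A. Resource-Constrained Collaborative Learning

HeteroFL [7], online pruning [29] and independent subnet training [26] assign sub-models to trusted clients. Karakus et al. [15] lift the parameters to a redundant space so that block coordinate descent tolerates stragglers, whose identities are visible. Data et al. [6] make coordinate descent Byzantine-resilient with constant overhead. They treat generalized linear models whose data are encoded with a code known to the server. In our setting the server knows no code, and the redundancy is a property of the objective.

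### B. Byzantine Robust Collaborative Learning

Robust aggregation [4], [25] is well understood for full models [1], [16], [21] and extends to masks shared by all clients [11]. BRCL [27] and component-wise methods [28] assume a majority for each part. Bounded-influence methods [8], [19] and partial sharing [18] attenuate attacks but leave a residual error. The $2f$-redundancy of Gupta and Vaidya [12] concerns data, while ours concerns parameters.

Our update rule is a block version of sign-based training [2], [3], and we claim no novelty for it. The ratio $P/I$ below is the gradient density of [2]. For one region per client, the worst case of (1) is the block null-space property of $\ell_1$ decoding [5], [23]. The constant $4$ is familiar there as a sufficient condition [17]. That property characterizes one decoder for a known code. We show that, for an unknown objective, it limits every protocol in our model. The proof hides a direction by concentration, as Singer and Vondrák [22] do for erroneous value oracles. Norm-bounded gradient errors are studied in [20], whereas our errors are sparse and unbounded.

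## III. PRELIMINARIES

### A. System Model

A server and $N$ clients train $x\in\mathbb R^d$ for $K$ rounds. The coordinates are divided into $I$ regions, and $x^i$ is the restriction of $x$ to region $i$. In round $k$, client $n$ trains a set $\mathcal A_{k,n}$ of $q_n\ge1$ regions. Unmarked norms are Euclidean.

### B. Byzantine Setting and Regional Coverage

In each round, the adversary sees all masks and all benign updates. It then chooses at most $f<N/2$ clients and replaces their updates arbitrarily. Define

$$\alpha:=\frac fN,\qquad \Gamma:=\frac{N^2}{\sum_n I/q_n},\qquad s:=\frac f\Gamma. \tag{2}$$

For equal budgets $q_n=q$, the number $\Gamma=Nq/I$ is the mean coverage, and $s/I=\alpha/q$. If no region has more than $\Gamma$ clients, the adversary can take complete control of any $\lfloor s\rfloor$ regions.

### C. Optimization Objective

The goal is a stationary point of $F=\frac1N\sum_nF_n$. The *profile* of the gradient is

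$$v(x):=\bigl(\|\nabla F(x)^1\|,\dots,\|\nabla F(x)^I\|\bigr).$$

Thus $\|v(x)\|=\|\nabla F(x)\|$. For an integer $s$, let $\|v\|_{(s)}$ be the sum of the $s$ largest entries of $v$. We call $F$ *$P$-spread*, for $1\le P\le I$, if

$$\|v(x)\|_1^2\ge P\,\|v(x)\|^2\quad\text{for all }x. \tag{3}$$

Every objective is $1$-spread. For larger $P$, condition (3) expresses over-parameterization. Our upper bounds use it only at the points visited.

### D. Protocols

In the *exact setting*, $F_n=F$ for all $n$ and gradients are noiseless. Our lower bounds hold already in this setting, for the following class.

A *$\Gamma$-protocol with $Q$ queries* assigns each region to at most $\Gamma$ clients in each round. Each client evaluates the partial gradients of its assigned regions at some points and returns them. Masks and points may be randomized and adaptive, and points may be adaptive within a round. At most $Q$ distinct points are used before the server outputs $\hat x$.

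This class includes pruned points and local steps. A method with $T$ local steps has $Q\le NTK$, and one that uses a single common point per round has $Q\le K$.

## IV. ALGORITHM

### A. Mask Generation

We consider three policies.

- **Independent:** the sets $\mathcal A_{k,n}$ are independent, uniformly random $q_n$-subsets, redrawn in every round.
- **Shuffled:** all $q_n=q$, and the clients form $I/q$ teams of size $\Gamma$. In every round the regions are partitioned uniformly at random into bundles of size $q$, one for each team.
- **Fixed:** all $q_n=1$, and each region permanently belongs to $\Gamma=N/I$ clients.

Put $J:=I(1+1/\Gamma)$ for the first policy and $J:=I$ for the others.

### B. Local Update

A benign client computes an estimate $H_{k,n}^i$ of $\nabla F(x_k)^i$ for each $i\in\mathcal A_{k,n}$, such as an average of $T$ stochastic gradients. In the exact setting, $H_{k,n}^i=\nabla F(x_k)^i$. We define $H_{k,n}$ for every client, before the adversary acts, and write $G_{k,n}$ for the update received.

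### C. Region-Wise Aggregation

For $\theta\ge0$, let $\psi_\theta(y):=y/\max\{\|y\|,\theta\}$, with $\psi_0(0):=0$. With weights $w_n:=I/(Nq_n)$, the server computes

$$u_k^i:=\sum_{n:\,i\in\mathcal A_{k,n}}w_n\,\psi_{\theta_i}(G_{k,n}^i),\qquad x_{k+1}:=x_k-\eta u_k. \tag{4}$$

### D. Complete Procedure

**Algorithm 1** (Normalized regional voting)

1. **Input:** $x_0$, $K$, stepsize $\eta$, thresholds $\theta_i$ and a mask policy.
2. For $k=0,\dots,K-1$, generate the masks, collect the updates and apply (4).
3. **Output:** $\hat x$, drawn uniformly from $x_0,\dots,x_{K-1}$.

We take $\theta_i=0$ except in Lemma V.7 and Theorem VI.4. Updates of different clients are never compared, so a region may have a single client.

## V. ANALYSIS

Let $\mathbb E_k$ denote expectation given the history before the masks of round $k$ are drawn. Within a round, write $v=v(x_k)$. The *stake* of client $n$ and the *margin* are

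$$S_n:=w_n\sum_{i\in\mathcal A_{k,n}}v_i,\qquad \mu(x_k):=\mathbb E_k\Bigl[\sum_nS_n-2\max_{|B|=f}\sum_{n\in B}S_n\Bigr]. \tag{5}$$

For equal budgets, the bracket is the worst case of the sum in (1), divided by $\Gamma$. For the fixed policy with integer $s$, it equals $\|v\|_1-2\|v\|_{(s)}$.

### A. Assumptions

**Assumption V.1** (Smoothness and gap). $\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$, where $L,\Delta>0$.

This assumption is in force throughout. It gives $\|\nabla F(x)\|^2\le2L(F(x)-\inf F)$. In particular, returning $x_0$ already achieves gradient norm at most $G_0:=\sqrt{2L\Delta}$.

**Assumption V.2** (Update error). For all $k<K$,

$$\mathbb E\sum_nw_n\sum_{i\in\mathcal A_{k,n}}\|H_{k,n}^i-\nabla F(x_k)^i\|\le\sqrt I\,\zeta .$$

The exact setting has $\zeta=0$. Suppose instead that masks are random and clients average $T$ independent stochastic gradients at $x_k$, with variance $\sigma^2$ and $\|\nabla F_n-\nabla F\|\le\delta$. Then $\zeta=\sigma/\sqrt T+\delta$ is valid. In general, if each client's error has expected norm at most $e$, Cauchy–Schwarz allows $\zeta=e\sqrt{N/\Gamma}$. Pruning and local drift can be included in $e$, as in [27, Lemma V.7].

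**Assumption V.3** (Unbiased updates). Given the history, the pairs $(\mathcal A_{k,n},H_{k,n})$ are independent across clients. Let $Y^i$ have the law of $H^i_{k,n}$ for a uniformly random $n$, conditioned on $i\in\mathcal A_{k,n}$. Then

$$\mathbb E_kY^i=\nabla F(x_k)^i,\qquad \mathbb E_k\|Y^i-\nabla F(x_k)^i\|^2\le\nu_i^2$$

for known constants $\nu_i$. Put $\nu^2:=\sum_i\nu_i^2$.

For minibatches at $x_k$, one may take $\nu_i^2=\sigma_i^2/T+\delta_i^2$, with regional noise and heterogeneity bounds $\sigma_i,\delta_i$. Only Lemma V.7 and Theorem VI.4 use this assumption.

### B. Descent Under a Weighted Majority

**Lemma V.4** (One round). Under Assumption V.2,

$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\eta\,\mathbb E\mu(x_k)+2\eta\sqrt I\zeta+\tfrac12L\eta^2J.$$

*Proof.* For all vectors $g,y$,

$$\langle g,\psi_0(y)\rangle=\|y\|+\langle g-y,\psi_0(y)\rangle\ge\|g\|-2\|y-g\|.$$

Hence a benign client contributes to $\langle\nabla F(x_k),u_k\rangle$ at least $S_n$ minus twice its weighted error. A Byzantine client contributes at least $-S_n$.

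Next, $\|u_k^i\|$ is at most the total weight of the clients of region $i$. This weight equals $1$ for the shuffled and fixed policies. For the independent policy it has mean $1$ and variance at most $\sum_nw_n^2q_n/I=1/\Gamma$. Thus $\mathbb E\|u_k\|^2\le J$, and smoothness gives the claim. $\square$

**Lemma V.5** (Byzantine stake). Let $V:=\|v\|^2-\|v\|_1^2/I$. For each policy, $\mathbb E_k\sum_nS_n=\|v\|_1$ and

$$\mathbb E_k\max_{|B|=f}\sum_{n\in B}S_n\le\alpha\|v\|_1+\sqrt{(1-\alpha)sV}. \tag{6}$$

Consequently,

$$\mu(x_k)\ge(1-2\alpha)\|v\|_1-2\sqrt{(1-\alpha)sV}. \tag{7}$$

*Proof.* Put $\bar S:=\|v\|_1/N$. For the random policies, $S_n/w_n$ is the sum of $q_n$ entries of $v$ sampled without replacement. So $S_n$ has mean $\bar S$ and variance at most $w_n^2q_nV/I$. Summing gives

$$\mathbb E_k\sum_n(S_n-\bar S)^2\le V/\Gamma.$$

For the fixed policy, each value $v_i/\Gamma$ occurs $\Gamma$ times among the stakes. They sum to $\|v\|_1$, and the display holds with equality.

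If $|B|=f$, the numbers $\mathbf 1_B(n)-\alpha$ sum to zero and their squares sum to $f(1-\alpha)$. Therefore

$$\sum_{n\in B}S_n-\alpha\sum_nS_n=\sum_n(\mathbf 1_B(n)-\alpha)(S_n-\bar S)\le\sqrt{f(1-\alpha)\sum_n(S_n-\bar S)^2}.$$

The right side does not depend on $B$, so Jensen's inequality proves (6). $\square$

Without a spread assumption, captured regions may increase the loss. The next lemma controls this effect without assuming bounded gradients.

**Lemma V.6** (Summation). Let $D_k:=\mathbb EF(x_k)-\inf F$. Suppose that $A_k,c_0,c_1\ge0$, $c_2>0$, and

$$D_{k+1}\le D_k-\eta A_k+2\eta\sqrt{c_0}\,\mathbb E\|\nabla F(x_k)\|+\eta c_1+\tfrac12L\eta^2c_2$$

for all $k<K$, where

$$\eta=\sqrt{\frac{2\Delta}{LK(c_2+8c_0K)}}. \tag{8}$$

Then $\frac1K\sum_{k<K}A_k\le2\sqrt{2L\Delta(c_2/K+8c_0)}+2c_1$.

*Proof.* Let $D:=\max_{k\le K}D_k$, which is finite because the steps are bounded. We have $\mathbb E\|\nabla F(x_k)\|\le\sqrt{2LD}$ and

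$$2\eta K\sqrt{2c_0LD}\le D/2+4c_0L\eta^2K^2.$$

Summing the recursion and using (8) gives, for every $k\le K$,

$$D_k+\eta\sum_{j<k}A_j\le D/2+2\Delta+\eta Kc_1.$$

Maximizing over $k$ shows that $D/2\le2\Delta+\eta Kc_1$. Taking $k=K$ then gives $\eta\sum_jA_j\le4\Delta+2\eta Kc_1$. Divide by $\eta K$. $\square$

### C. Noisy and Heterogeneous Updates

Normalization biases noisy updates. Positive thresholds keep the rule linear on typical updates, so that noise averages out.

**Lemma V.7** (One clipped round). Use the independent policy with $q_n=q$, $\Gamma\ge1$ and $q^2\ge I\ln N$. Let Assumption V.3 hold, let $0<\alpha\le a\le1/16$, and set $\theta_i:=\nu_i/\sqrt a+26L\eta$. Then

$$\mathbb E_kF(x_{k+1})-F(x_k)\le-\eta a\|v\|_1+2\eta\sqrt s\|v\|+16\eta a^{3/2}\sqrt I\nu+\frac{L\eta^2I}2\Bigl(868a^2+\frac{12a}\Gamma\Bigr).$$

*Proof.* Write $g=\nabla F(x_k)$, $\psi=\psi_{\theta_i}$ and $t_i:=\|\psi(g^i)\|=\min\{v_i/\theta_i,1\}$. The map $\psi$ is $1/\theta_i$-Lipschitz, and $\nu_i^2\le a\theta_i^2$. We first claim that

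$$\|\mathbb E_k\psi(Y^i)-\psi(g^i)\|\le a+t_i/2. \tag{9}$$

If $v_i\le\theta_i/2$, then $\psi(g^i)=\mathbb E_kY^i/\theta_i$, and (9) follows from

$$\|\psi(Y^i)-Y^i/\theta_i\|\le\Bigl(\frac{\|Y^i-g^i\|}{\theta_i}-\frac12\Bigr)_+\le\frac{\|Y^i-g^i\|^2}{2\theta_i^2}.$$

Otherwise $t_i>1/2$, and the Lipschitz bound gives $\sqrt a\le a+1/4\le a+t_i/2$. In both cases it also gives $\mathbb E_k\|\psi(Y^i)\|^2\le2t_i^2+2a$.

Let $\bar u$ be the direction in (4) with $H$ in place of $G$. Its block $\bar u^i$ has mean $\mathbb E_k\psi(Y^i)$. By independence, its variance is at most $\mathbb E_k\|\psi(Y^i)\|^2/\Gamma$. Hence

$$\mathbb E_k\langle g^i,\bar u^i\rangle\ge\tfrac12v_it_i-av_i,\qquad \mathbb E_k\|\bar u^i\|^2\le\tfrac{13}2t_i^2+2a^2+2a/\Gamma.$$

If region $i$ has $f^i$ Byzantine clients, then $\|u_k^i-\bar u^i\|\le2f^i/\Gamma$. By (6),

$$\mathbb E_k|\langle g,u_k-\bar u\rangle|\le2a\|v\|_1+2\sqrt s\|v\|.$$

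Moreover, $\sum_i(f^i)^2\le fq+f^2X$, where $X:=\max_{n\ne n'}|\mathcal A_{k,n}\cap\mathcal A_{k,n'}|$. Each overlap is hypergeometric, so its exponential moment is at most the binomial one [13], hence at most $e^{2q^2/I}$. Thus $\mathbb E_kX\le2\ln N+2q^2/I\le4q^2/I$, and

$$\mathbb E_k\|u_k-\bar u\|^2\le4I(a/\Gamma+4a^2).$$

Combining these estimates gives

$$\mathbb E_k\langle g,u_k\rangle\ge\tfrac12\sum_iv_it_i-3a\|v\|_1-2\sqrt s\|v\|,$$

$$\mathbb E_k\|u_k\|^2\le13\sum_it_i^2+I(36a^2+12a/\Gamma).$$

Insert them into the smoothness inequality. Since $\theta_i\ge26L\eta$, we have $\frac{13}2L\eta^2t_i^2\le\frac\eta4v_it_i$. Finally, $\min\{v_i^2/\theta_i,v_i\}\ge cv_i-c^2\theta_i/4$ for $c\in[0,1]$. Taking $c=16a$ yields $\frac14v_it_i\ge4av_i-16a^2\theta_i$. Substitute $\theta_i$ and use $\sum_i\nu_i\le\sqrt I\nu$. $\square$

### D. Hiding the Descent Direction

The converse has two ingredients. The first is a convex function whose gradient varies in a publicly known way until a descent direction is guessed.

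Fix $g\in\mathbb R^m$ and $r>0$. Let $\mathbb B$ be the centered ball of radius $r$, let $\mathcal C:=\operatorname{conv}(\mathbb B\cup\{-g\})$, and define

$$\Phi_g(z):=\langle g,z\rangle+\max_{h\in\mathcal C}\bigl[\langle h,z\rangle-\tfrac12\|h\|^2\bigr]. \tag{10}$$

Call $z$ *revealing* if $\langle g,z\rangle<-r\|z\|$. We write $\Pi$ for Euclidean projection.

**Lemma V.8** (Hard objective). $\Phi_g$ is convex and $1$-smooth, with $\Phi_g(0)-\inf\Phi_g\le\|g\|^2/2$. Every gradient has the form $t(g+h)$ with $t\in[0,1]$ and $\|h\|\le r$. If $z$ is not revealing, then

$$\nabla\Phi_g(z)=g+\Pi_{\mathbb B}(z).$$

*Proof.* The maximum in (10) is convex and equals $\frac12\|z\|^2-\frac12\operatorname{dist}(z,\mathcal C)^2$. Its gradient is the $1$-Lipschitz map $\Pi_{\mathcal C}$. So all gradients of $\Phi_g$ lie in $g+\mathcal C$, whose elements have the stated form. Also $\Phi_g(0)=0$, and choosing $h=-g$ gives $\Phi_g\ge-\|g\|^2/2$.

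Suppose that $z$ is not revealing. If $\|z\|\le r$, both projections equal $z$. Otherwise put $z':=rz/\|z\|$. The inequality $\langle h,z\rangle\le r\|z\|=\langle z',z\rangle$ holds on $\mathbb B$ and at $h=-g$, hence on $\mathcal C$. Since $z-z'$ is a positive multiple of $z$, this says that $\Pi_{\mathcal C}(z)=z'=\Pi_{\mathbb B}(z)$. $\square$

The second ingredient is an attack after which the true gradient has conditional mean zero.

**Lemma V.9** (Uninformative reports). Let $1\le s<m$ be integers, and let $p\in\mathbb R^m_+$ satisfy

$$\|p\|=1,\qquad\|p\|_1\le2\|p\|_{(s)},\qquad\|p\|_\infty\le\lambda/\sqrt s. \tag{11}$$

If $s\ge32\lambda^4/r^4$, there are random vectors $g,y\in\mathbb R^m$ with the following properties.

(a) For every $z$, $\Pr(z\text{ is revealing}\mid y)\le e^{-r^2s/(2\lambda^2)}$.

(b) With probability at least $1/4$, the vectors $g$ and $y$ differ in at most $s$ entries, and $(|g_i|)_i$ is within distance $r$ of a permutation of $p$.

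*Proof.* Sort $p$ in decreasing order. Put $\Sigma_+:=\sum_{j\le s}p_j$ and $\Sigma_-:=\sum_{j>s}p_j$, so that $\Sigma_-\le\Sigma_+$. Independently for each $i$, draw $j_i$ uniformly from $\{1,\dots,m\}$ and proceed as follows.

- If $j_i>s$, set $l_i:=j_i$ and $g_i:=p_{j_i}$.
- If $j_i\le s$, choose $l_i=l>s$ with probability $p_l/\Sigma_-$, or uniformly if $\Sigma_-=0$. Set $g_i:=\xi_ip_{j_i}$, where $\xi_i$ is an independent sign with mean $-\Sigma_-/\Sigma_+$.

In both cases set $y_i:=p_{l_i}$. If $\Sigma_->0$, then for every $l>s$,

$$\mathbb E\bigl[g_i\mathbf 1\{l_i=l\}\bigr]=\frac{p_l}m-\frac{\Sigma_+}m\cdot\frac{\Sigma_-}{\Sigma_+}\cdot\frac{p_l}{\Sigma_-}=0.$$

This expectation also vanishes if $\Sigma_-=0$. Given $y$, the $g_i$ are therefore independent, centered and bounded in absolute value by $M:=\lambda/\sqrt s$. Hoeffding's inequality [13] proves (a).

The number of indices with $j_i\le s$ is binomial with integer mean $s$. Such a mean is a median [14], so $g$ and $y$ differ in at most $s$ entries with probability at least $1/2$.

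Let $g^*$ be the decreasing rearrangement of $(|g_i|)_i$, and put $n(t):=\#\{j:p_j>t\}$. The count $\#\{i:|g_i|>t\}$ is binomial with mean $n(t)$, and

$$\|g^*-p\|_1=\int_0^M\bigl|\#\{i:|g_i|>t\}-n(t)\bigr|\,dt.$$

Since $\int_0^Mn(t)\,dt=\|p\|_1\le2sM$, we obtain

$$\mathbb E\|g^*-p\|^2\le M\int_0^M\sqrt{n(t)}\,dt\le M\sqrt{M\|p\|_1}\le\lambda^2\sqrt{2/s}\le r^2/4.$$

Markov's inequality gives $\Pr(\|g^*-p\|>r)\le1/4$, which proves (b). $\square$

## VI. MAIN RESULTS

Define

$$\gamma_P:=1-2\alpha-2\sqrt{(1-\alpha)\,s\,\Bigl(\frac1P-\frac1I\Bigr)}. \tag{12}$$

**Theorem VI.1** (Convergence without regional majorities). *Let Assumptions V.1 and V.2 hold, with $f<N/2$. With a stepsize of the form (8), Algorithm 1 has the following guarantees.*

*(a) Use the fixed policy with integer $s$. If $\|v\|_1-2\|v\|_{(s)}\ge\gamma\sqrt I\|v\|$ at all iterates, for some $\gamma>0$, then*

$$\mathbb E\|\nabla F(\hat x)\|\le\frac1\gamma\Bigl(2\sqrt{\frac{2L\Delta}K}+4\zeta\Bigr).$$

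*(b) Use any of the three policies. If $F$ is $P$-spread and $\gamma_P>0$, then*

$$\mathbb E\|\nabla F(\hat x)\|\le\frac1{\gamma_P\sqrt P}\Bigl(2\sqrt{\frac{2JL\Delta}K}+4\sqrt I\zeta\Bigr).$$

*(c) Use any of the three policies. With no assumption on the profiles,*

$$\frac{\mathbb E\|v(\hat x)\|_1}{\sqrt I}\le\frac1{1-2\alpha}\Bigl(2\sqrt{2L\Delta\Bigl(\frac J{IK}+\frac{8f}{\Gamma I}\Bigr)}+4\zeta\Bigr).$$

*Proof.* Combine Lemmas V.4 and V.6 with $c_1=2\sqrt I\zeta$ and $c_2=J$.

For (a), take $c_0=0$ and $A_k=\gamma\sqrt I\,\mathbb E\|v(x_k)\|$.

For (b), inequalities (3) and (7) give $\mu\ge\gamma_P\|v\|_1\ge\gamma_P\sqrt P\|v\|$. Take $c_0=0$ and $A_k=\gamma_P\sqrt P\,\mathbb E\|v(x_k)\|$.

For (c), inequality (7) gives $\mu\ge(1-2\alpha)\|v\|_1-2\sqrt s\|v\|$. Take $c_0=s$ and $A_k=(1-2\alpha)\mathbb E\|v(x_k)\|_1$. $\square$

The next theorem shows that the condition in (a) is not an artifact of voting.

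**Theorem VI.2** (Necessity of a weighted majority). *Let $s=f/\Gamma$ be an integer with $s<m\le I$. Let $p\in\mathbb R_+^m$ satisfy (11), and let $0<r<1/3$ and $s\ge32\lambda^4/r^4$. For every $\Gamma$-protocol with $Q$ queries, there are a convex $F$ satisfying Assumption V.1 and an attack such that, in the exact setting:*

*(a) every profile of $F$ is supported on the first $m$ regions, and is a nonnegative multiple of a vector within distance $2r$ of a permutation of $p$;*

*(b) the output satisfies*

$$\Pr\bigl(\|\nabla F(\hat x)\|<(1-3r)G_0\bigr)\le4(Q+1)\,e^{-r^2s/(2\lambda^2)}. \tag{13}$$

*If the masks never change, the Byzantine set never changes either.*

*Proof.* Draw $(g,y)$ as in Lemma V.9, and let $\mathcal E$ be the event in part (b) of that lemma. Choose one coordinate in each of the first $m$ regions, and identify $\mathbb R^m$ with these coordinates. Put $b:=G_0/(1+r)$, let $z(x)$ be the restriction of $L(x-x_0)/b$ to them, and define

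$$F(x):=\frac{b^2}L\,\Phi_g(z(x)).$$

On $\mathcal E$ we have $1-r\le\|g\|\le1+r$. Lemma V.8 then gives convexity, Assumption V.1 and (a).

In each round, the adversary corrupts every client that holds a region with $g_i\ne y_i$. On $\mathcal E$ there are at most $s\Gamma=f$ such clients. They add $b(y-g)$ to each gradient they evaluate and otherwise follow the protocol. This vector vanishes on the regions of benign clients. So whenever $z(x)$ is not revealing, every client's answer at $x$ is the appropriate restriction of

$$b\bigl(y+\Pi_{\mathbb B}(z(x))\bigr). \tag{14}$$

Consider a reference run, with the same coins, in which all answers are given by (14). Its query points and output depend only on $y$ and the coins. By Lemma V.9(a), the probability that any of them is revealing is at most $(Q+1)e^{-r^2s/(2\lambda^2)}$.

If $\mathcal E$ holds and none is revealing, the real and reference runs coincide, by induction on the queries. In that case

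$$\|\nabla F(\hat x)\|\ge b(\|g\|-r)\ge\frac{1-2r}{1+r}\,G_0\ge(1-3r)G_0.$$

Since $\Pr(\mathcal E)\ge1/4$, inequality (13) holds conditionally on $\mathcal E$. It therefore holds for some fixed pair $(g,y)$ in $\mathcal E$. $\square$

**Theorem VI.3** (Three phases). *Let $N=\Gamma I$ and $f=s\Gamma<N/2$, with positive integers $\Gamma,s$. Consider $P$-spread objectives satisfying Assumption V.1, in the exact setting.*

*(i) If $\Gamma P>4f(1-f/N)$, then $\gamma_P>0$, and Algorithm 1 with the fixed policy achieves*

$$\mathbb E\|\nabla F(\hat x)\|\le\frac{2G_0}{\gamma_P}\sqrt{\frac I{PK}}.$$

*(ii) Let $2f<\Gamma P\le(1-\tau)\,4f(1-f/N)$ with $\tau\in(0,1)$, and put $\kappa:=1-\sqrt{2s/P}$. For every integer $R\ge1$, a protocol with the fixed policy achieves*

$$\|\nabla F(\hat x)\|\le\frac{G_0}{\kappa^2}\sqrt{\frac I{PR}}$$

*in at most $2^{IR}$ rounds. Conversely, let $s\ge s_0(\tau)$. Any $\Gamma$-protocol that achieves $\|\nabla F(\hat x)\|<(1-\tau)G_0$ with probability at least $1/2$, for all convex objectives in the class and all attacks, has*

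$$Q+1\ge\tfrac18\,e^{\tau^3s/800}.$$

*(iii) If $\Gamma P\le2f$, every $\Gamma$-protocol has $\mathbb E\|\nabla F(\hat x)\|\ge G_0$ for some convex quadratic in the class and some attack.*

*Proof.* Let $P^*:=4s(1-s/I)$, so that $\Gamma P^*=4f(1-f/N)$. Here $s=\alpha I$ and $2s<I$.

*Part (i).* The inequality $\gamma_P>0$ reads $(1-2\alpha)^2>4\alpha(1-\alpha)(I/P-1)$. This is equivalent to $P>P^*$. Apply Theorem VI.1(b).

*Part (ii), lower bound.* Set $m:=\min\{I,\lceil2s/\tau\rceil\}$, so that $2s<m\le3s/\tau$. Let $p$ be the unit vector with $s$ entries proportional to $1/s$ and $m-s$ entries proportional to $1/(m-s)$. It satisfies (11) with $\lambda=1$, and

$$\|p\|_1^2=4s(1-s/m)\ge\max\{2s,(1-\tau/2)P^*\}.$$

Take $r:=\tau^{3/2}/20$ and $s_0:=32/r^4$. Any $p'\in\mathbb R^m$ within distance $2r$ of $p$ satisfies

$$\frac{\|p'\|_1}{\|p'\|}\ge\frac{\|p\|_1-2r\sqrt m}{1+2r}\ge\Bigl(1-\frac{5r}{\sqrt\tau}\Bigr)\|p\|_1=\Bigl(1-\frac\tau4\Bigr)\|p\|_1.$$

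The objective of Theorem VI.2 is thus $(1-\tau)P^*$-spread. Since $3r\le\tau$, the bound follows from (13).

*Part (ii), upper bound.* At a queried point $x$, let $\hat g^i$ be the value reported by a strict majority of the clients of region $i$, or zero if there is none. Making this value wrong takes at least $\Gamma/2$ faults, so at most $2s$ regions are wrong.

Grow a tree from $x_0$. For each set $B$ of $2s$ regions, give $x$ a child obtained by subtracting $\eta\psi_0(\hat g^i)$ from $x^i$ for all $i\notin B$, where $\eta:=\sqrt{2\Delta/(LIR)}$. Query all nodes of depth less than $R$, one per round. There are at most $2^{IR}$ of them.

On some branch, $B$ always contains the wrong regions. Since $\sum_{i\in B}v_i\le\sqrt{2s}\|v\|\le(1-\kappa)\|v\|_1$, each step on this branch decreases $F$ by at least $\eta\kappa\|v\|_1-L\eta^2I/2$. Some queried node therefore has $\|v\|_1\le G_0\sqrt{I/R}/\kappa$.

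To select a node, let $c(x)$ be the sum of the $N-f$ smallest reported norms, divided by $\Gamma$. At least $N-f$ reports are benign, so $c(x)\le\|v(x)\|_1$. The sum includes the true stakes of all but at most $2f$ clients. Any $2f$ stakes total at most $\sqrt{2s}\|v(x)\|$, so $c(x)\ge\kappa\|v(x)\|_1$. Output the node minimizing $c$ and apply (3).

*Part (iii).* Let $e$ be a unit vector with equal entries on $2s$ coordinates from distinct regions. Define

$$F_\pm(x):=\tfrac L2\langle e,x-x_0\rangle^2\pm G_0\langle e,x-x_0\rangle.$$

Both functions are $2s$-spread and have gap $\Delta$. For either one, corrupting the clients of $s$ regions makes the first $s$ regions answer according to $F_+$ and the other $s$ according to $F_-$. The output then has the same law in both cases. Since $\|\nabla F_+(x)-\nabla F_-(x)\|=2G_0$ everywhere, the claim follows. $\square$

In particular, fix $f/N$ and $P/I$ inside the middle phase, and fix a target $\varepsilon G_0$ with $0<\varepsilon<1$. The optimal number of queries is then $e^{\Theta(f/\Gamma)}$. For fixed ratios above the upper threshold, it is $O(1)$.

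**Theorem VI.4** (Linear speedup in the coverage). *Let Assumptions V.1 and V.3 hold, with $1\le f\le N/16$. Use the independent policy with $q_n=q$, $\Gamma\ge1$ and $q^2\ge I\ln N$. For suitable $\eta$ and $\theta_i$, and an absolute constant $C$,*

$$\frac{(\mathbb E\|v(\hat x)\|_1)^2}I\le C\Bigl(\frac{L\Delta}K+\nu\sqrt{\frac{L\Delta}{K\Gamma}}+\alpha\nu^2+\frac{L\Delta}{\alpha q}\Bigr). \tag{15}$$

*If $F$ is $P$-spread with $P\ge16I/(\alpha q)$, the last term can be removed.*

*Proof.* Apply Lemmas V.7 and V.6 with $A_k=a\,\mathbb E\|v(x_k)\|_1$, $c_0=s$, $c_1=16a^{3/2}\sqrt I\nu$ and $c_2=I(868a^2+12a/\Gamma)$. Up to an absolute constant, the left side of (15) is at most

$$\frac{L\Delta}K+\frac{L\Delta}{aK\Gamma}+a\nu^2+\frac{L\Delta s}{a^2I}.$$

Choose $a:=\min\{1/16,\max\{\alpha,\nu^{-1}\sqrt{L\Delta/(K\Gamma)}\}\}$, with $a=1/16$ if $\nu=0$. Since $a\ge\alpha$ and $s/I=\alpha/q$, this proves (15).

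Under the spread condition, $2\sqrt s\|v\|\le a\|v\|_1/2$. We may then halve $A_k$ and take $c_0=0$. $\square$

**Remark VI.5** (Interpretation of the rates). When $\nu^2=\sigma^2/T$, the second term of (15) scales as $1/\sqrt{TK\Gamma}$. The corresponding coverage factor in [27] comes from the stepsize, as its Remark VI.3 notes. Here it comes from averaging, under regional variance bounds, and it does not need $\Gamma>f$.

The term $\alpha\nu^2$ is unavoidable even at full coverage, provided $\alpha\nu^2\le G_0^2$. This is the two-point argument of [16]. Let $e$ be a unit vector spread evenly over all regions, take $x_0=0$, and give each client the loss $\frac L2\langle e,x\rangle^2$. Let $f$ clients conceal an extra term $\pm\nu\alpha^{-1/2}\langle e,x\rangle$. The two possible global gradients differ by $2\sqrt\alpha\,\nu e$.

The term $f/(\Gamma I)$ in Theorem VI.1(c) is also unavoidable for $\Gamma$-protocols when $s$ is a positive integer. The instance in Theorem VI.3(iii) forces $\mathbb E\|v(\hat x)\|_1\ge2\sqrt{sL\Delta}$.

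**Remark VI.6** (Several regions per client). Both lower bounds in Theorem VI.3 use only the coverage cap and the integrality of $s<I/2$. For the shuffled policy with any $q$, we have $\gamma_P>0$ once $\Gamma P>4f(1-\alpha)/(1-2\alpha)^2$. The exponential bound holds for $\Gamma P\le(1-\tau)4f(1-\alpha/q)$. These thresholds agree to first order as $\alpha,\tau\to0$. We do not determine the exact constant for $q>1$ and fixed $\alpha$.

**Remark VI.7** (Scope of the converse). Theorem VI.2 needs large $f/\Gamma$ and says nothing about small systems. It does not cover a server that may concentrate more than $\Gamma$ clients on a region. It also excludes exact loss values, which would reveal the hidden linear term in (10).

## VII. EXAMPLES

We report no experiments. Instead we verify the hypotheses for two model classes, with no parameter shared between clients.

### A. Over-Parameterized Linear Maps

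**Proposition VII.1.** *Let $F(x)=\Lambda(Wx)$, where $W\in\mathbb R^{d_0\times d}$ has independent $\mathcal N(0,1/d)$ entries. Use the exact setting and the fixed policy, with $\Gamma=1$ and $N$ equal regions. Suppose that*

$$\gamma:=1-2\alpha-\sqrt{d_0/d}-3\sqrt{N/d}>0.$$

*With probability at least $1-2e^{-N}$ over $W$, the following holds for every $L_0$-smooth $\Lambda$ with initial gap at most $\Delta$ and every attack:*

$$\mathbb E\|\nabla\Lambda(W\hat x)\|\le\frac2\gamma\sqrt{\frac{8L_0\Delta}K}.$$

*Proof.* We use a Gaussian comparison argument, as in [23]. Let $W_n$ be the $n$th column block of $\sqrt d\,W$. For $|B|=f$, put

$$Z_B:=\min_{\|z\|=1}\Bigl[\sum_{n\notin B}\|W_n^\top z\|-\sum_{n\in B}\|W_n^\top z\|\Bigr].$$

This is the min-max of $X:=\sum_nz^\top W_n\omega_n$ over unit vectors. The minimum is over $z$ and $(\omega_n)_{n\in B}$, and the maximum is over the other $\omega_n$.

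Compare $X$ with $X':=\sqrt N\langle h,z\rangle+\sum_n\langle h_n,\omega_n\rangle$, where $h$ and the $h_n$ are independent standard Gaussian vectors. The increment variances of $X'$ exceed those of $X$ by

$$2(1-\langle z,z'\rangle)(N-\langle\omega,\omega'\rangle)\ge0,$$

with equality when the minimizing indices agree. Under these conditions, Gordon's inequality [10] gives $\mathbb E\min\max X\ge\mathbb E\min\max X'$. Hence

$$\mathbb EZ_B\ge(N-2f)(\sqrt{d/N}-1)-\sqrt{Nd_0}.$$

The function $Z_B$ is $\sqrt N$-Lipschitz in the standard Gaussian entries. It therefore falls $2N$ below its mean with probability at most $e^{-2N}$. A union bound gives $Z_B\ge\gamma\sqrt{Nd}$ for all $B$, except with probability $e^{-N}$.

Also $\|W\|\le1+\sqrt{d_0/d}+2\sqrt{N/d}\le2$, except with probability $e^{-2N}$ [24]. On these events $F$ is $4L_0$-smooth and $\mu(x)\ge\gamma\sqrt N\|\nabla\Lambda(Wx)\|$. Apply Lemmas V.4 and V.6. $\square$

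For fixed $\alpha$ and $d_0\gg N$, the clients together train about $d_0/(1-2\alpha)^2$ parameters. Replication would need $(2f+1)d_0$. The server need not know $W$, and the adversary may control its own regions throughout training.

### B. Pruned Two-Layer Networks

Let $h_x(\xi)=\frac1I\sum_i\phi(x^i;\xi)$, with one neuron per region, and let $F_n(x)=\mathbb E_{\xi\sim\mathcal D_n}\ell(h_x(\xi);\xi)$. Assume that $\ell\ge0$ and that $|\phi|$, $\|\nabla\phi\|$, $\|\nabla^2\phi\|$, $|\ell'|$ and $|\ell''|$ are at most $1$. Assume also that $\sum_i\|(\nabla F_n-\nabla F)^i\|\le\delta_1$ everywhere.

A client receives only its $q$ neurons. It forms $\hat h=\frac1q\sum_{i\in\mathcal A_{k,n}}\phi(x_k^i;\cdot)$ and reports the rescaled gradient of this subnetwork,

$$H_{k,n}^i=\tfrac1I\,\mathbb E_{\xi\sim\mathcal D_n}\bigl[\ell'(\hat h(\xi);\xi)\,\nabla\phi(x_k^i;\xi)\bigr].$$

**Proposition VII.2.** *For this network, the shuffled policy with any $\Gamma\ge1$ and $f<N/2$ gives*

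$$\mathbb E\|v(\hat x)\|_1\le\frac4{1-2\alpha}\Bigl(\sqrt{\Delta\Bigl(\frac1K+\frac{8\alpha}q\Bigr)}+\frac1{\sqrt q}+\delta_1\Bigr).$$

*Proof.* Since $\|\nabla h_x\|^2\le1/I$ and $\|\nabla^2h_x\|\le1/I$, we may take $L=2/I$. Moreover,

$$\|H_{k,n}^i-\nabla F_n(x_k)^i\|\le\tfrac1I\,\mathbb E_\xi|\hat h(\xi)-h_{x_k}(\xi)|.$$

For each $\xi$, the expectation of $|\hat h(\xi)-h_{x_k}(\xi)|$ over the mask is at most $q^{-1/2}$. So Assumption V.2 holds with $\sqrt I\zeta=q^{-1/2}+\delta_1$. Apply Theorem VI.1(c). $\square$

Here $\|v\|_1$ is the average norm of the rescaled neuron gradients $I\nabla F^i$, whose natural scale is $1$. The bound does not depend on the width $I$. For fixed $\alpha$ and $\Delta$, the cost of missing majorities has the same order $q^{-1/2}$ as the pruning term. Regional majorities would require $q>2\alpha I$.

## VIII. CONCLUSION

A benign majority in every region can be replaced by a majority weighted by gradient norms. For gradient-only protocols with capped coverage and large $f/\Gamma$, the failure of this weaker condition makes learning exponentially expensive. With exact gradients and one region per client, this yields the thresholds $2f$ and $4f(1-f/N)$ for the product of coverage and spread. Two questions remain open: the exact threshold when clients hold several regions, and the optimal dependence of the rate on the margin.
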